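\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,geometry,natbib}

\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\title{Truthful Blockchain Consensus with Small Fines, Coalitions and Faulty Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gans and Holden (2022) proposed that a proof of stake blockchain can obtain the true block from any pair of nodes by threatening an arbitrarily small fine. Their mechanism also has equilibria in which the pair agrees on a false block. We construct a mechanism that has none, even if every node wants the same false block. At most $f$ of the $n$ nodes are faulty. The rest form unknown coalitions of at most $m$ nodes, which have arbitrary bounded values over blocks and do not contract with one another. Non-faulty nodes know the mempool and can exhibit its transactions, while no other transaction can be exhibited by more than half of the nodes. If $n>2(f+m)$, any committee of $f+m+1$ nodes suffices: every equilibrium commits the true block, and other nodes are consulted only in a dispute. Payments are arbitrarily small, and the mechanism does not depend on the bound on values. Both numbers are optimal among mechanisms with bounded payments and a truthful equilibrium that does not depend on how faulty nodes behave. The result is robust to a small probability that nodes disagree about the mempool.
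\end{abstract}

\newpage

\section{Introduction}

A blockchain needs its validating nodes to agree on a block, and it needs that block to be the right one. The true block contains the transactions that users broadcast to the mempool, with nothing censored and nothing privately inserted. Voting protocols secure agreement when enough nodes follow instructions. They do not explain why nodes that would profit from a different block should follow them.

\cite{gh} proposed to supply the explanation with a mechanism. Two nodes each report a block and are fined if the reports differ. Their Proposition 1 states that, for any pair and any positive fine, the unique subgame perfect equilibrium outcome is the true block. They go on to consider an attacker who gains $\theta$ from a false block and controls a share $s$ of the nodes. With block reward $R$ and fine $F$, their best bound deters the attack when $s<\sqrt{(R+F)/(R+\theta+F)}$.

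This leaves two difficulties. First, the uniqueness claim does not hold as stated: as we explain in Section 2, a pair can agree on any block in equilibrium. Second, the share that can be tolerated falls to zero as $\theta$ grows, and $\theta$ is not something a protocol designer observes. We ask whether a small fine can single out the true block when any number of nodes may want a false one, by an amount the designer does not know.

We show that it can. Suppose that at most $f$ of the $n$ nodes are faulty, and that the others are divided into coalitions of at most $m$ nodes with arbitrary bounded values over blocks. No node is assumed to be honest. If $n>2(f+m)$, our mechanism commits the true block in every equilibrium, starting from any committee of $f+m+1$ nodes (Proposition \ref{main}). When no member is faulty, nobody else is consulted and no fine is paid. With independent, non-faulty nodes the committee is a pair, as Gans and Holden intended, but both members may now want the same false block. With a larger committee, the mechanism withstands coalitions of any share below one half, whatever the value of $\theta$.

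Neither number can be improved by a mechanism with bounded payments, if its truthful equilibrium is to hold however the faulty nodes behave (Proposition \ref{limits}). We also show that a probability $\varepsilon$ of disagreement about the mempool leads to a false block with probability $O(\varepsilon)$, for fixed $n$, $F$ and $\theta$ (Proposition \ref{robust}). Gans and Holden conjectured that their mechanism would survive imperfect information, and this establishes a property of that kind for ours.

The results rest on a difference between naming a transaction and possessing it. Anyone can quote a hash, but only a node that has the transaction can exhibit it. We assume that every non-faulty node can exhibit what is in the mempool, and that at most half of the nodes can exhibit anything else. This makes formal Gans and Holden's observation that privately preferred blocks are not known to other nodes. Like them, we take for granted that the mechanism is run faithfully, with sealed messages and a source of randomness. We also assume that distinct coalitions make no side payments and do not pass transactions to one another while it runs.

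The main device is a payment that grows with the square root of how much earlier one node departs from the truth than another. It builds on \cite{am92,am94}, who select at random one of many reports and fine the first agent to deviate. In their construction the number of reports is chosen in the light of the payoffs at stake. The square root has infinite slope at zero, so a single mechanism works for every payoff bound. Making the payment between every two nodes is what accommodates coalitions and faults. \cite{mat} studies a continuous-time relative of the Abreu--Matsushima scheme in which agents bear psychological costs. The use of a challenge stage comes from \cite{mr}.

The closest general results concern implementation with evidence \citep{bpl}. \cite{bcs} obtain full implementation with arbitrarily small transfers and three or more agents, and \cite{bc} treat evidence that is uncertain. Both work with finitely many states, individual rational agents and a bound on utilities known to the designer. We treat one particular evidence structure, but dispense with that knowledge, allow coalitions and faults, and let nodes create any number of private transactions. Implementation with faulty players is due to \cite{eliaz}. The combination of coalitions and faults follows \cite{adgh}, and our lower bounds use the familiar indistinguishability argument of distributed computing (see \citealp{adh}).

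Within the blockchain literature, \cite{gm} show that truthful reporting of a public event cannot be the unique equilibrium of a fully decentralised voting game. Our nodes escape that conclusion because they have evidence. \cite{mn} obtain uniqueness from the possibility that some agents are honest, and \cite{mx} study the robustness of oracle mechanisms to failures of common knowledge. \cite{fpr} and \cite{ass} bound the cost of censorship, the latter with no honest validators. They allow bribes, which we do not, and their guarantees depend on the fees at stake and on what the censor will spend.

Section 2 presents the mechanism and the main result. Section 3 gives the lower bounds and treats imperfect information. Section 4 concludes.

\section{Mechanism for Truthful Consensus}

In the mechanism of \cite{gh}, a proposer and a confirmer simultaneously report blocks. If the reports match, that block is committed and the proposer earns $R$. Otherwise both are fined and the proposer may revise its report. A revision that matches is committed, with the reward paid and the confirmer's fine refunded. If it does not match, the pair is excluded and another is drawn.

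Take two nodes with no private value for any block, and let both report the same false block. The proposer earns $R$ and the confirmer earns $0$. These are the highest payoffs the mechanism ever gives them, so neither gains by deviating, whatever would follow a disagreement. Thus every block is an equilibrium outcome. Changing the fines cannot help. If neither the available messages nor the payoffs depend on the true block, the set of equilibria cannot depend on it either. We begin, therefore, with the feature of the environment that does depend on it.

\subsection{The Environment}

There are $n$ nodes. Transactions have names, drawn from a countably infinite set, and a \textit{block} is a finite set of names. Any node can use any name in a message. A node can \textit{exhibit} a transaction to the mechanism only if it \textit{holds} it. Exhibiting does not disclose the transaction to other nodes, and holdings do not change while the mechanism runs.

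A \textit{state} specifies the true block $T$, what each node holds, which nodes are faulty, and a partition of the other nodes into \textit{coalitions}. An independent node is a coalition of one. A coalition $C$ is a single risk-neutral player whose nodes share their holdings. Its payoff is its value $u_C(B)\in[0,\theta]$ for the committed block $B$ plus the net receipts of its nodes. It knows its members, its holdings and its values, and may have any further information about the state. An \textit{environment} consists of a finite $\theta$ and a countable set of states with a full-support prior. The designer does not know the environment, but for given integers $f\ge 0$ and $m\ge1$ every state satisfies the following.

\begin{itemize}
\item[(A1)] Every non-faulty node knows $T$ and holds every transaction in $T$. Each transaction outside $T$ is held by at most $n/2$ nodes.
\item[(A2)] At most $f$ nodes are faulty, and no coalition has more than $m$ nodes.
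\end{itemize}

\noindent When $n>2(f+m)$, assumption (A1) allows a coalition to create infinitely many private transactions and to share them with all the faulty nodes.

Faulty nodes follow an arbitrary joint \textit{rule}. It may be random, and may depend on the state, on their own past messages and on everything the mechanism has announced. They cannot read sealed messages or exhibit what they do not hold.

With sealed messages, the counterpart of subgame perfection is sequential rationality. Given a rule for the faulty nodes, an \textit{equilibrium} is a profile of behavioural strategies that is optimal at every information set of every coalition, for some belief on that information set. We place no restriction on these beliefs, so every perfect Bayesian equilibrium, pure or mixed, qualifies.

\subsection{A Square-Root Mechanism}

Fix any $F>0$ and set
\[
F_1=\frac F2,\qquad \gamma_1=\frac{F_1}{4n^4},\qquad F_2=\frac{\gamma_1}{8},\qquad \gamma_2=D=\frac{F_2}{4n^4}.
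\]
A \textit{ballot} of node $i$ consists of a block $M_i$, called its \textit{statement}, and a \textit{schedule} $v_i$ that assigns a block to each $t\in[0,1)$. The schedule is constant on each of finitely many intervals $[t,t')$ with rational endpoints that partition $[0,1)$. The node's \textit{departure time} $\tau_i$ is the first $t$ at which $v_i(t)\ne M_i$, with $\tau_i=1$ if there is none. The ballot is \textit{truthful} if $M_i=T$ and $\tau_i=1$. Sending a truthful ballot amounts to reporting the single block $T$.

A committee is chosen publicly, in any manner. One member is the proposer and receives the fixed reward $R$, which plays no part in the incentives. The mechanism then runs as follows.

\begin{enumerate}
\item \textit{Round 1.} The members simultaneously send sealed ballots. A number $U_1$ is drawn uniformly from $[0,1)$, and the vote of member $i$ is $v_i(U_1)$. If all votes agree, that block is committed.
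\item \textit{Round 2.} Otherwise, all $n$ nodes simultaneously send new sealed ballots, and votes are read at a fresh uniform draw $U_2$. A block with more than $n/2$ votes is committed. If there is none, the empty block is committed.
\item \textit{Audit.} One of the rounds played, $r$, is drawn uniformly, and then an ordered pair $(e,c)$ of distinct participants in it. The statement $M_e$ from that round is published. The auditor $c$ either passes, or pays a deposit $D$ and challenges by naming a transaction $x$.
\item \textit{Settlement.} For each round $r$ played and each two participants with $\tau_i<\tau_k$, node $i$ pays node $k$ the amount $\gamma_r\sqrt{\tau_k-\tau_i}$.
\end{enumerate}

\noindent A challenge is resolved before settlement, in the \textbf{challenge stage}:
\begin{enumerate}
\item All nodes are simultaneously invited to exhibit $x$. Each that does so receives $D/n$ from the deposit, and the remainder is burned. We call $x$ \textit{attested} if more than $n/2$ nodes exhibit it.
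\item The challenge is \textit{upheld} if $x$ is attested and not in $M_e$, or is in $M_e$ and not attested. In that case $e$ is fined $F_r$, of which $2D$ goes to $c$ and the rest is burned.
\end{enumerate}

\noindent Before settlement, the only announcements are the start of round 2, the committed block, the audit data $(r,e,c,M_e)$ and the auditor's response. A missing ballot is read as a statement and constant schedule equal to the empty block, and a missing response as a pass. The audit never changes the committed block.

\begin{proposition}\label{main}
Let $n>2(f+m)$ and $F>0$, and take any committee of $f+m+1$ nodes. In every environment satisfying (A1) and (A2), the following hold.
\begin{enumerate}
\item[(i)] In every equilibrium, for every rule of the faulty nodes, all ballots of non-faulty nodes are truthful, $T$ is committed, and no non-faulty node loses money. If no member of the committee is faulty, then no other node is consulted and $R$ is the only payment.
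\item[(ii)] There is a single strategy profile that is an equilibrium for every rule of the faulty nodes and all beliefs.
\item[(iii)] However the mechanism is played, no node gains or loses more than $F$, apart from $R$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first bound the payments to a set of nodes $C$, ignoring $R$. Its net settlement for round $r$ lies between $-n^2\gamma_r/4$ and $n^2\gamma_r/4$. Its \textit{audit receipts}, by which we mean its net receipts from the audit and the challenge stage other than a fine, lie in $[-D,2D]$. Since $n\ge3$, each of the following is confined to an interval that contains zero and has at most the stated length:
\begin{align}
\text{settlement for round $r$ plus audit receipts:}&\quad n^2\gamma_r/2+3D\le n^2\gamma_r;\label{b1}\\
\text{all but the settlement and fine for round 1:}&\quad F_2+n^2\gamma_2\le\gamma_1/4;\label{b2}\\
\text{all payments:}&\quad F_1+n^2\gamma_1/2+\gamma_1/4\le F.\label{b3}
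\end{align}
This proves (iii). For (i), fix an equilibrium $\sigma$ and work backwards. Each step applies at all information sets, on or off the equilibrium path. Note that, for any coalition $C$, each round has a non-faulty participant outside $C$.

\medskip\noindent\textit{Step 1: a challenge is upheld if and only if $x$ belongs to exactly one of $M_e$ and $T$.}
If $x\notin T$, it cannot be attested, by (A1). Suppose $x\in T$. Attestation can harm at most one coalition: that of $e$ if $x\notin M_e$, and that of $c$ if $x\in M_e$. For any other coalition, exhibiting with all its nodes is strictly dominant, since each exhibit earns $D/n$ and can only help $x$ to be attested. These coalitions contain at least $n-f-m>n/2$ nodes. So $x$ is attested exactly when $x\in T$, which gives the claim. In particular, a true statement is never fined.

\medskip\noindent\textit{Step 2: a non-faulty auditor makes a challenge that is upheld if $M_e\neq T$ and $e$ is outside its coalition, and passes otherwise.}
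Relative to passing, an upheld challenge against an outsider yields the auditor's coalition at least $D$. An upheld challenge against one of its own nodes yields at most $2D-F_r<-D$. A rejected challenge yields at most $-D+mD/n<-D/2$. By Step 1, the auditor knows which challenges will be upheld, and one is available exactly when $M_e\ne T$.

\medskip
In the next two steps a coalition replaces the ballots it was going to send. We have it continue as $\sigma$ would after the old ballots. If an announcement is made that is impossible under the old ballots, it follows $\sigma$ for its actual history from then on. Each of its later moves is then prescribed by $\sigma$ at some information set with the same announcements, so conclusions already reached about later stages still apply. Moreover, ballots are sealed, so play is unchanged for as long as the announcements are unchanged.

\medskip\noindent\textit{Step 3: every non-faulty participant states $T$.}
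Suppose a node $i$ of coalition $C$ makes a false statement in round $r$. Let $C$ correct all its false statements in that round and keep its schedules. The votes do not change. Hence play is the same up to the audit, and differs there only if a corrected statement is published, in which case $C$ now pays no fine. With probability at least $1/(2n^2)$, the audit selects round $r$, the node $e=i$ and a non-faulty auditor outside $C$. By Step 2, the correction then saves $F_r$. The only other payments that can change are those in \eqref{b1}. So the gain is at least
\[
\frac{F_r}{2n^2}-n^2\gamma_r=n^2\gamma_r>0,
\]
a contradiction.

\medskip\noindent\textit{Step 4: every non-faulty participant has departure time $1$.}
We prove this for $r=2$ and then for $r=1$. In both cases, for every coalition $C$:
\begin{itemize}
\item[(P)] If all non-faulty participants outside $C$ vote for $T$ in round $r$, then $T$ is committed, however $C$ votes in that round.
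\end{itemize}
For $r=2$, those participants are a majority. For $r=1$, there is at least one of them, so either $T$ is committed at once or round 2 is played. In the latter event all non-faulty nodes vote for $T$, by the case $r=2$.

Let $\psi(y)=\operatorname{sign}(y)\sqrt{|y|}$. Payments within $C$ cancel, so the net amount $C$ pays in the settlement for round $r$ is
\begin{equation}\label{settle}
\gamma_r\sum_{i\in C}\sum_{k\notin C}\psi(\tau_k-\tau_i),
\end{equation}
where the sums run over participants. The function $\psi$ is increasing, and
\begin{equation}\label{slope}
\psi(z)-\psi(y)\ge\frac{z-y}{2\sqrt h}\qquad\text{for }-h\le y\le z\le h.
\end{equation}
Choose an integer $L$ with $\gamma_2\sqrt L/2\ge\theta+2F$, and let $\eta=1/L$. These numbers appear only in the proof. Suppose that, under $\sigma$, all non-faulty departure times in round $r$ are at least $t$, where $t\le 1-\eta$ is rational. This is true for $t=0$. We show that they are all at least $t'=t+\eta$. The claim then follows after $L$ repetitions.

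Suppose instead that $C$ sends ballots whose earliest departure time is $\tau\in[t,t')$, and put $\Delta=t'-\tau$. Let $C$ reset all its schedules to $T$ on $[0,t')$ and leave the rest of its ballots alone. By Step 3 its statements are $T$, so none of its departure times falls and the earliest rises to at least $t'$. Its votes can change only if $U_r\in[\tau,t')$, an event of probability $\Delta$.

Fix the state, the history and the ballots of the other participants. Let $k$ be the non-faulty participant outside $C$ with the earliest departure time. No term of \eqref{settle} rises, so $C$ saves at least
\[
S=\gamma_r\big[\psi(\tau_k-\tau)-\psi(\tau_k-t')\big].
\]
There are two cases.

\textit{Case A: $\tau_k\ge t'$.} By \eqref{slope} with $h=1$, we have $S\ge\gamma_r\Delta/2$. When $U_r<t'$, property (P) shows that $T$ is committed under both the old and the new ballots. If $r=2$, the announcements are therefore unchanged, and so is every other payment. If $r=1$, the deviation may avoid round 2. But $C$ is not fined $F_1$ either way, as its statements are true. By \eqref{b2}, its other payments then change by at most $\gamma_1/4$, and they change with probability at most $\Delta$. The gain is at least $\gamma_r\Delta/4$.

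\textit{Case B: $\tau_k<t'$.} Now $\tau$ and $\tau_k$ both lie in $[t,t')$, so \eqref{slope} applies with $h=\eta$. It gives $S\ge\gamma_r\Delta\sqrt L/2\ge(\theta+2F)\Delta$. By \eqref{b3}, the changed votes cost at most $(\theta+F)\Delta$ in expectation. The gain is at least $F\Delta\ge\gamma_r\Delta/4$.

The deviation is thus profitable whatever $C$ believes, a contradiction.

\medskip
Steps 3 and 4 show that non-faulty ballots are truthful, so $T$ is committed. A non-faulty node pays nothing at settlement, is never fined, and challenges only at a profit. If the committee has no faulty member, round 1 is unanimous and the auditor passes. This proves (i).

For (ii), consider \textit{straightforward play}. A coalition always sends truthful ballots and exhibits with every node that can. As auditor it acts as in Step 2, and among the challenges that would be upheld it chooses a transaction it holds, if there is one. We check that each move is optimal at every history when subsequent play is straightforward. Since there are finitely many stages, backward induction then gives (ii).

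In the challenge stage, no single coalition can affect whether $x$ is attested, so it is optimal to collect the exhibit payments. At the audit, the comparison in Step 2 applies, and upheld challenges differ only in those payments. When ballots are sent, the calculation in Step 3 shows that a coalition gains by correcting any false statements. Once its statements are true, it gains by resetting its schedules to $T$ throughout. This is Case A with $t'=1$, which applies because all other non-faulty departure times equal $1$, and which made no use of the size of $\eta$.
\end{proof}

\noindent The intuition is as follows. Statements do not affect which block is committed, so a small fine is enough to make them true. Votes do affect the block, but a false vote counts only if another coalition votes falsely at the same point of the schedule. A coalition that departs well before all the others pays for nothing. One that departs at about the same time as another can wait a further $\Delta$. This costs it at most about $\theta\Delta$, while the square root makes the saving per unit of delay as large as we like when the two times are close. Each coalition would rather let another go first, and so none departs.

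Several features of the result deserve mention.
\begin{itemize}
\item With $f=0$, $m=1$ and $n\ge3$, any pair of nodes confirms the true block with an arbitrarily small fine. This holds even when all $n$ nodes would gain from censoring the same transaction.
\item The mechanism depends only on $n$, $F$ and the committee. A larger $\theta$ lengthens the argument in Step 4 but requires no change to the rules.
\item Faulty nodes cannot shield others by departing first, because \eqref{settle} has a separate term for each pair. Nor can a coalition profit by challenging itself, since every payment other than $R$ is funded by another node.
\item The size of the committee is used only to ensure that it has a non-faulty member outside each coalition. If $f=0$, each member knows whether its coalition holds the whole committee, and the proof of (i) applies to the states in which none does. So if coalitions have shares at most $s<1/2$ and a committee of $q\ge2$ nodes is drawn uniformly, any equilibrium commits a false block with probability at most $s^{q-1}$, whatever $\theta$ is.
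\end{itemize}

\section{Limits and Robustness}

\subsection{Limits to Deterring Multi-Node Attacks}

Could another mechanism tolerate larger coalitions, or consult fewer nodes? Consider any finite-horizon mechanism in which nodes send messages and exhibit transactions, and in which no node gains or loses more than some amount $P$. The mechanism may randomise and may choose adaptively which nodes to \textit{consult}, that is, to ask for a move. A node's available moves depend on the state only through its holdings, and holding more never removes a move. Committing nothing counts as committing the empty block.

In the spirit of \cite{eliaz}, call a strategy profile \textit{fault tolerant} if, for every rule of the faulty nodes, it is a Bayesian Nash equilibrium and commits $T$ with probability one. Straightforward play in Proposition \ref{main} is fault tolerant. The next result applies even to mechanisms that are allowed to have other, untruthful equilibria.

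\begin{proposition}\label{limits}
Fix a mechanism with payments bounded by $P$.
\begin{enumerate}
\item[(i)] If $2\le n\le2(f+m)$, then for every $\theta>4mP$ there is an environment satisfying (A1) and (A2) that has no fault tolerant profile.
\item[(ii)] If $n>f+m$, then for every $\varepsilon>0$ there is an environment satisfying (A1) and (A2), and a state of it with no faulty nodes, in which every fault tolerant profile consults at least $f+m+1$ nodes with probability at least $1-\varepsilon$.
\end{enumerate}
\end{proposition}

\begin{proof}
In both constructions every coalition observes the state. Nodes hold nothing except possibly one transaction $x$. Values that we do not specify are zero, and non-faulty nodes that we do not assign to a coalition are independent.

For (i), divide the nodes into $S_0$ and $S_1$, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Both sizes are at most $f+m$, so we can split $S_b$ into a coalition $C_b$ with $1\le|C_b|\le m$ and a set $Z_b$ with $|Z_b|\le f$. There are two states, and in state $b$ the faulty nodes are $Z_b$. In state 0, $T=\emptyset$ and only $S_0$ holds $x$. In state 1, $T=\{x\}$ and all nodes hold $x$. Coalition $C_0$ values blocks containing $x$ at $\theta$, and $C_1$ values all other blocks at $\theta$.

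Suppose a fault tolerant profile exists. Consider the play in which $S_0$ acts as the profile prescribes for state 1 and $S_1$ acts as it prescribes for state 0. This play is feasible in both states. Let $\pi$ be the probability that it commits a block containing $x$. In state 0, if $Z_0$ acts in this way, $C_0$ can bring the play about by deviating. Its expected value for the block rises from $0$ to $\pi\theta$, and it loses at most $2mP$ in payments. Hence $\pi\theta\le2mP$. The same argument for $C_1$ and $Z_1$ in state 1 gives $(1-\pi)\theta\le2mP$. Adding these yields $\theta\le4mP$, a contradiction.

For (ii), take a base state in which $T=\emptyset$, no node is faulty and nobody holds $x$. For each set $S$ of $f+m$ nodes, add a state in which $T=\{x\}$, all nodes hold $x$, and $f$ nodes of $S$ are faulty. The other $m$ nodes of $S$ form a coalition that values blocks without $x$ at $\theta$. Given a fault tolerant profile, let $\pi_S$ be the probability, in the base state, that only nodes in $S$ are consulted. In the state associated with $S$, the faulty nodes and the coalition can act as they would in the base state. The empty block is then committed with probability at least $\pi_S$, so $\pi_S\theta\le2mP$. Thus the probability of consulting at most $f+m$ nodes in the base state is at most $\binom{n}{f+m}2mP/\theta$. This is below $\varepsilon$ for large $\theta$.
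\end{proof}

\noindent For given $n$, $f$ and $m$, large fines therefore achieve no more than small ones when $\theta$ is unrestricted. Any bounded fine can be outweighed, and what protects the ledger is that no coalition, even with the help of the faulty nodes, can control the outcome.

\subsection{Robustness to Imperfect Information}

Network delays mean that nodes sometimes see different mempools. Suppose now that each coalition observes a block, its \textit{view}, and may be unsure whether this is $T$. Call a state \textit{regular} if every view equals $T$, the conditions on holdings in (A1) are met, and (A2) holds. Other states are unrestricted, except that values still lie in $[0,\theta]$.

We allow approximate optimisation, so that the result does not depend on the existence of an exact equilibrium. Given a rule for the faulty nodes, a profile is a \textit{$\delta$-equilibrium} if two conditions hold. First, no coalition can raise its ex ante payoff by more than $\delta$, where its payoff is counted as zero in states in which it does not form. Second, in every challenge stage, a coalition that cannot be harmed by attestation (see Step 1) exhibits with every node that can, as is strictly dominant. Every perfect Bayesian equilibrium is a $0$-equilibrium. If irregular states have probability $\varepsilon$, straightforward play based on views is a $(\theta+F)\varepsilon$-equilibrium, because it is optimal in every regular state.

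\begin{proposition}\label{robust}
Let $n>2(f+m)$ and take any committee of $f+m+1$ nodes. There is a constant $K$, depending only on $n$, $F$ and $\theta$, with the following property. If the state is regular with probability at least $1-\varepsilon$, then every $\delta$-equilibrium, for every rule of the faulty nodes, commits $T$ with probability at least $1-K(\varepsilon+\delta)$.
\end{proposition}

\begin{proof}
Let $\rho=\varepsilon+\delta$, and let the constants in $O(\cdot)$ depend only on $n$, $F$ and $\theta$. There are fewer than $2^n$ possible coalitions, so bounds can be summed over them. No deviation changes a payoff by more than $\theta+F$. Hence regular states contribute at most $O(\rho)$ to the expected gain from any deviation. We repeat the steps of Proposition \ref{main}, with each coalition using its view in place of $T$.

Step 1 holds in every regular state. Next, let a coalition replace each audit response that violates Step 2 with one that conforms. In a regular state each replacement gains at least $D/2$. So violations in regular states have probability $O(\rho)$.

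Let $\pi$ be the probability that the state is regular and $C$ makes a false statement in round $r$. On regular states the deviation in Step 3 gains at least $n^2\gamma_r\pi$, less $F_r$ times the probability of such a violation. Hence $\pi=O(\rho)$.

For Step 4, again take $r=2$ and then $r=1$. Let $G_t$ be the event that the state is regular, round $r$ is played, and all its non-faulty participants state $T$ and have departure times at least $t$. Let $b_t$ be the probability that round $r$ is played but $G_t$ fails. We have shown that $b_0=O(\rho)$.

Let $C$ reset its schedules on $[0,t+\eta)$, and write $\tau_C$ for its earliest departure time before the reset (with $\tau_C=1$ if it does not participate). Outside $G_t$ this costs $O(b_t)$ in expectation. On $G_t$ the calculations in Step 4 apply, with one exception: property (P) may fail for $r=1$. However, in Case A of round 1 the deviation either leaves the announcements unchanged or commits $T$ at once where the old ballots led to round 2. It can therefore change the committed block only if the old ballots led to a false block in round 2. That has probability $O(\rho)$, by the conclusion below for $r=2$. Consequently,
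\begin{equation}\label{approx}
\mathbb E\big[\max\{t+\eta-\tau_C,0\}\,\mathbf 1_{G_t}\big]=O(\rho+b_t).
\end{equation}
By Markov's inequality, $b_{t+\eta/2}=O(\rho+b_t)$. After $2L-2$ repetitions, $b_{1-\eta}=O(\rho)$. Now \eqref{approx} with $t=1-\eta$ gives $\mathbb E[(1-\tau_C)\mathbf 1_{G_{1-\eta}}]=O(\rho)$.

On $G_{1-\eta}$, coalition $C$ votes only for $T$ unless $U_r\ge\tau_C$, which has conditional probability $1-\tau_C$. So the probability that round $r$ is played, and that either the state is irregular or some non-faulty participant votes for a false block, is $O(\rho)$. A false block can be committed in round $r$ only in that event. Summing over the two rounds completes the proof.
\end{proof}

\noindent The constant supplied by this proof grows exponentially with $L$. The proposition shows that truthful consensus does not depend on exact common knowledge of the mempool, but it does not give a useful numerical bound.

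\section{Concluding Remarks}

When nodes can exhibit the transactions they have received, an arbitrarily small fine can make the true block the only equilibrium outcome, with no reliance on honesty and no estimate of what an attack is worth. What is needed is dispersed control: the largest coalition and the faulty nodes together must be a minority, and the committee must be larger than they are.

We have studied the choice of a single block by a mechanism that is assumed to run correctly. Delivering its messages and keeping them sealed are tasks for the underlying protocol, which has fault thresholds of its own. The argument also asks nodes to respond to very small payments through many rounds of reasoning, and it treats participation as costless. Finally, coalitions are taken as given. Nodes bound together by enforceable bribes act as one coalition, and by Proposition \ref{limits} no bounded fine protects against every such coalition once it can reach half of the network. Whether a mechanism can make those agreements harder to form is a natural next question.

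\newpage

\begin{thebibliography}{99}

\bibitem[Abraham et al.(2006)]{adgh} Abraham, I., Dolev, D., Gonen, R., and Halpern, J. (2006). Distributed computing meets game theory: Robust mechanisms for rational secret sharing and multiparty computation. In \textit{Proceedings of PODC}, 53--62.

\bibitem[Abraham et al.(2008)]{adh} Abraham, I., Dolev, D., and Halpern, J. (2008). Lower bounds on implementing robust and resilient mediators. In \textit{Proceedings of TCC}. arXiv:0704.3646.

\bibitem[Abreu and Matsushima(1992)]{am92} Abreu, D. and Matsushima, H. (1992). Virtual implementation in iteratively undominated strategies: Complete information. \textit{Econometrica}, 60:993--1008.

\bibitem[Abreu and Matsushima(1994)]{am94} Abreu, D. and Matsushima, H. (1994). Exact implementation. \textit{Journal of Economic Theory}, 64:1--19.

\bibitem[Avarikioti et al.(2026)]{ass} Avarikioti, Z., Sofikitis, O., and Stefo, C. (2026). Playing the SMR game with existential honesty. arXiv:2611.24586.

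\bibitem[Banerjee and Chen(2022)]{bc} Banerjee, S. and Chen, Y.-C. (2022). Implementation with uncertain evidence. arXiv:2209.10741.

\bibitem[Banerjee et al.(2024)]{bcs} Banerjee, S., Chen, Y.-C., and Sun, Y. (2024). Direct implementation with evidence. \textit{Theoretical Economics}, 19. arXiv:2105.12298.

\bibitem[Ben-Porath and Lipman(2012)]{bpl} Ben-Porath, E. and Lipman, B. (2012). Implementation with partial provability. \textit{Journal of Economic Theory}, 147:1689--1724.

\bibitem[Eliaz(2002)]{eliaz} Eliaz, K. (2002). Fault tolerant implementation. \textit{Review of Economic Studies}, 69:589--610.

\bibitem[Fox et al.(2023)]{fpr} Fox, E., Pai, M., and Resnick, M. (2023). Censorship resistance in on-chain auctions. arXiv:2301.13321.

\bibitem[Gans and Holden(2022)]{gh} Gans, J. S. and Holden, R. (2022). Mechanism design approaches to blockchain consensus. arXiv:2206.10065.

\bibitem[Garratt and Monnet(2023)]{gm} Garratt, R. and Monnet, C. (2023). An impossibility theorem on truth-telling in fully decentralised systems. BIS Working Paper 1117.

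\bibitem[Matsushima(2013)]{mat} Matsushima, H. (2013). Process manipulation in unique implementation. \textit{Social Choice and Welfare}, 41.

\bibitem[Matsushima and Noda(2020)]{mn} Matsushima, H. and Noda, S. (2020). Mechanism design with blockchain enforcement. Discussion Paper CIRJE-F-1145, University of Tokyo.

\bibitem[Moore and Repullo(1988)]{mr} Moore, J. and Repullo, R. (1988). Subgame perfect implementation. \textit{Econometrica}, 56:1191--1220.

\bibitem[Mueller-Frank and Xiong(2025)]{mx} Mueller-Frank, M. and Xiong, S. (2025). On the robustness of blockchain-based oracle mechanisms. Working paper.

\end{thebibliography}

\end{document}
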